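# Fermionic Marginals: Tight Certificates for SYK Models of Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We bring the perturb-and-project approach to marginals from classical datasets to fermionic quantum states. There, bounding the Gaussian complexity of a tractable relaxation amounts to certifying an upper bound on the spectrum of the Sachdev–Ye–Kitaev (SYK) model. First, we give a polynomial-time certificate that is tight up to a constant factor for SYK models of every fixed even degree $q\ge4$. To our knowledge, no such certificate was known for any $q\ge6$. Second, we project classical shadows onto the resulting relaxation. This estimates the degree-$q$ marginals of $n$ Majorana modes, to a small constant fraction of their largest possible Euclidean norm, from $O(n^{q/2+1})$ copies instead of $\Theta(n^q)$. Both results rest on a deterministic inequality that bounds the norm of a fermionic Hamiltonian by finitely many tensor networks shaped like hypercubes.

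## 1 Introduction

Marginals are often available only with noise, added either for privacy or by measurement. A standard remedy is to project the noisy table onto the set of consistent tables. That set is usually intractable, so one must choose a relaxation of it.

Cohen-Addad, d'Orsi, Epasto, Mirrokni and Zhong [CDEMZ24] treat this choice as a certification problem. The error of the projection is bounded by the Gaussian complexity of the relaxation, which is the value of a certificate for the norm of a random tensor. Using certificates stronger than matrix flattenings, they improve the private release of marginals of odd order. For classical data, however, all known efficient certificates of order at least three lose a polynomial factor.

The same choice arises for the marginals of a fermionic system, whose consistency problem is QMA-complete [LCV07]. Here the Gaussian complexity of the true set is the expected largest eigenvalue of the SYK model. Hastings and O'Donnell [HO22] showed that in degree four this eigenvalue can be certified up to a constant factor. Their result leaves open whether degree four is a coincidence, with a polynomial loss returning in higher degrees.

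**Our Contribution.** We show that there is no polynomial loss in any fixed degree. We construct an efficiently computable norm that dominates the spectral norm of every fermionic Hamiltonian of that degree and is tight, up to a constant, on random ones. Its dual ball is a relaxation whose Gaussian complexity has the optimal order. We then use this relaxation in perturb-and-project to reduce the number of measurements needed to estimate fermionic marginals.

## 2 Results

Fix an even $q\ge4$ and let $n$ be even. Hidden constants depend only on $q$. Let $\gamma_1,\dots,\gamma_n$ be Majorana operators, that is, Hermitian operators with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}$. For $S=\{s_1<\dots<s_q\}$ and real coefficients $J=(J_S)_{|S|=q}$, set

$$\Gamma_S=i^{q/2}\gamma_{s_1}\cdots\gamma_{s_q},\qquad H_J=\sum_{|S|=q}J_S\Gamma_S .$$

**Certifying the SYK model.** The SYK model is $H_{\mathbf J}$ with independent standard Gaussian coefficients. A certification algorithm must output an upper bound on $\lambda_{\max}(H_J)$ that is valid for *every* $J$ and small for most.

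**Theorem 2.1.** *There is a norm $\operatorname{cert}(\cdot)$, computable deterministically with $O(n^{2^q})$ arithmetic operations and root extractions, such that:*

1. *$\|H_J\|\le\operatorname{cert}(J)$ for every $J$.*
2. *For standard Gaussian $\mathbf J$, we have $\operatorname{cert}(\mathbf J)=O(n^{(q+1)/2})$ in expectation and with probability $1-\exp(-\Omega(n^{q/2+1}))$.*

This is optimal up to the constant: for every fixed even $q\ge4$, $\lambda_{\max}(H_{\mathbf J})=\Omega(n^{(q+1)/2})$ with probability $1-o(1)$ [HO22, HSHT23].

In the usual normalization one divides by $\binom nq^{1/2}$, and the certified value becomes $O(\sqrt n)$. The general bound from the Lovász theta function is $O(n^{q/4})$ [HO22, Lin24], and [HO22] obtained $O(\sqrt n)$ for $q=4$. For random polynomials in commuting variables, constant-degree sum-of-squares loses a factor of order $n^{q/4-1/2}$ [BGL17].

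Our constant and the exponent of our running time grow quickly with $q$. We do not claim that the certificate is itself a constant-degree sum-of-squares proof.

**Fermionic marginals.** The degree-$q$ marginals of a state $\rho$ form the vector $\mu(\rho)=(\operatorname{Tr}\rho\,\Gamma_S)_{|S|=q}$. Let $\mathcal K$ be the set of all such vectors, and define

$$\mathcal S:=\{\mu:\ \langle J,\mu\rangle\le\operatorname{cert}(J)\text{ for all }J\}.$$

Write $\mathcal G(\mathcal S)=\mathbb E\max_{\mu\in\mathcal S}\langle\mathbf J,\mu\rangle$ for the Gaussian complexity.

**Corollary 2.2.** *The set $\mathcal S$ is compact and convex, contains $\mathcal K$, and satisfies $\mathcal G(\mathcal S)=O(\mathcal G(\mathcal K))$. One can project onto it in polynomial time.*

Classical shadows [ZRM21] estimate $\mu(\rho)$ from $m$ copies with expected squared error $\Theta(n^{3q/2}/m)$. Projecting the same data onto $\mathcal S$ gives the following guarantee.

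**Theorem 2.3.** *Given $m\ge n^{q/2}$ copies of any state $\rho$, there is a polynomial-time algorithm, using non-adaptive single-copy measurements, whose output satisfies*

$$\mathbb E\|\hat{\boldsymbol\mu}-\mu(\rho)\|_2^2=O\!\left(\frac{n^{3q/4+1/2}}{\sqrt m}\right).$$

The largest value of $\|\mu(\rho)\|_2$ is $\Theta(n^{q/4})$. Error $\varepsilon n^{q/4}$ thus takes $O(n^{q/2+1}/\varepsilon^4)$ copies with the projection and $\Theta(n^q/\varepsilon^2)$ without it. We do not claim that this copy complexity is optimal.

## 3 Related work

**Projections onto relaxations.** The projection mechanism was introduced to privacy in [NTZ13] and applied to marginals in [DNT15, CDEMZ24]. Its statistical counterpart is studied in [CJ13], and with sum-of-squares relaxations in [DNNS23]. In quantum chemistry, [RBM18, AM24] impose semidefinite consistency conditions on measured marginals and report numerical savings.

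**The SYK model.** The normalized spectral norm is $O(\sqrt n)$ with high probability [FTW19], but that argument gives no certificate for a given instance. The closest work is [HO22]. Its certificate applies Cauchy–Schwarz and exploits a cancellation in the square of an odd polynomial. Lemma 5.3 below is that idea written for general tensors.

**Reflection inequalities.** We use Haagerup's Cauchy–Schwarz inequality [Haa85, Pis96]. Iterating such an inequality over the reflections of a cube is familiar from chessboard estimates [FILS78], Gowers norms [Gow01] and graph norms [Hat10]. Our final bound is indexed by partitions, like Latała's bound for Gaussian chaos [Lat06].

## Organization

Section 4 explains the argument. Section 5 proves the deterministic inequality, and Section 6 derives Theorem 2.1 and Corollary 2.2 from it. Appendix A proves Theorem 2.3. Appendix B collects standard facts.

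## Notation

Random variables are bold. We write $\|\cdot\|$ for the spectral norm and $\Pi_{\mathcal S}$ for Euclidean projection onto $\mathcal S$.

**Majorana operators.** Since $n$ is even, the $\gamma_a$ generate a full matrix algebra, and norms do not depend on the representation. We use the real symmetric one, $\gamma_a=Z^{\otimes(a-1)}\otimes X\otimes \mathrm{Id}^{\otimes(n-a)}$, where $X,Z$ are Pauli matrices. The $2^n$ ordered monomials in the $\gamma_a$ are linearly independent.

**Tensors.** A tensor with a finite set of *legs* $L$ is a real array indexed by $[n]^L$. To *contract* two legs is to set their indices equal and sum over them. For $C\subseteq L$, the tensor $A*_CA$ consists of two copies of $A$, with each leg in $C$ contracted with its own copy. Define

$$\widehat A:=\sum_{a\in[n]^L}A_a\bigotimes_{l\in L}\gamma_{a_l},\qquad \nu(A):=\|\widehat A\| .$$

Renaming legs does not change $\nu$, and $\nu(A\otimes B)=\nu(A)\nu(B)$. If $L$ is empty, then $\nu(A)=|A|$. We view $J$ as a tensor with legs $[q]$, supported on increasing tuples.

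## 4 Techniques

**From certificates to estimators.** If $\mu\in\mathcal S$ and $\mathbf W$ is any centered noise vector, Fact B.2 gives

$$\mathbb E\|\Pi_{\mathcal S}(\mu+\mathbf W)-\mu\|_2^2\le\mathbb E\max_{\mu'\in\mathcal S}\langle\mathbf W,\mu'\rangle\le\mathbb E\operatorname{cert}(\mathbf W).\tag{1}$$

As in [CDEMZ24], the task is therefore to find a computable bound on $\|H_J\|$ that is small on noise. A decoupling argument lets us bound $\nu(J)$ instead.

**Squaring once.** Cauchy–Schwarz on one leg of $A$ costs a factor $n$ in $\nu(A)^2$ and produces two copies of $A$ joined along that leg. Anticommutation cancels every term in which no further leg is joined. So one payment contracts at least *two* legs. For $q=4$, a generic bound on the remaining tensor finishes the proof. For larger $q$, squaring increases the number of free legs from $q$ to $2q-4$, and repeating it makes matters worse.

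**Spreading the gain by reflection.** We keep the copies of $A$ on the vertices of a hypercube. After a squaring, only one or two vertices need have gained a contraction. Reflection bounds this uneven network by a geometric mean of uniform networks, one for each vertex. The untouched vertices contribute exactly the quantity we started from, and so they cancel. What remains is a cube of one higher dimension in which *every* vertex has lost a leg. After at most $q$ rounds no operators are left, and the bound is a computable number.

**The final count.** The rounds partition the $q$ legs into blocks. A block of size $s$ costs $n^{\min(s,2)/4}$. If the largest block has size $c$, the total cost is at most $n^{(q-c+2)/4}$. On Gaussian input, the final network contributes $O(n^{(q+c)/4})$. The product is $O(n^{(q+1)/2})$ whichever partition occurs.

## 5 Certificates for fermionic tensor norms

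Let $\mathcal C=(C_1,\dots,C_t)$ be pairwise disjoint sets of legs. For each $v\in\{0,1\}^t$, let $B_v$ be a tensor whose legs include $C_1\cup\dots\cup C_t$. The *cube network* $[B_v]_{\mathcal C}$ is obtained from $\bigotimes_vB_v$ as follows. For each $i$, each $l\in C_i$ and each edge $\{v,v\oplus e_i\}$, contract leg $l$ of $B_v$ with leg $l$ of $B_{v\oplus e_i}$. All other legs stay free.

When every $B_v$ equals $A$, we write $A^{\mathcal C}$ for the network and set

$$\|A\|_{\mathcal C}:=\nu(A^{\mathcal C})^{1/2^t}.$$

For $t=0$ this is $\nu(A)$. If $D$ is a further set of legs, disjoint from the $C_i$, then

$$A^{(\mathcal C,D)}=A^{\mathcal C}*_{D\times\{0,1\}^t}A^{\mathcal C}.\tag{2}$$

In particular, $\|A\|_{(\mathcal C,\emptyset)}=\|A\|_{\mathcal C}$. If $\mathcal C$ partitions the legs of $A$, then $A^{\mathcal C}$ is a number, and it is nonnegative by (2).

Finally, put $w(C)=\min(|C|,2)$, $w(\mathcal C)=\sum_iw(C_i)$ and $K=5^{2^{q-1}}$.

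**Theorem 5.1.** *Every tensor $A$ with legs $[q]$ satisfies*

$$\nu(A)\le K^{q/2}\max_{\mathcal C}\ n^{w(\mathcal C)/4}\,\|A\|_{\mathcal C},$$

*where $\mathcal C$ ranges over the ordered partitions of $[q]$ into nonempty sets.*

The left side is the norm of an exponentially large matrix. The right side involves only constantly many polynomials in the entries of $A$. We start by comparing ordinary products of Majorana operators with tensor products.

**Lemma 5.2 (Decoupling).** *Partition the legs of $A$ into ordered groups $R$. Call $a\in[n]^L$ proper if its indices are distinct within each group. Then*

$$\Big\|\sum_{a\text{ proper}}A_a\bigotimes_R\prod_{l\in R}\gamma_{a_l}\Big\|\le\Big(\prod_R|R|^{|R|}\Big)\,\nu(A).$$

*Proof.* For each group $R$, assign every element of $[n]$ to a uniformly random leg of $R$, all independently. Let $I_l$ be the set assigned to leg $l$, and let $I=\prod_lI_l$. A proper tuple lies in $I$ with probability $\prod_R|R|^{-|R|}$, and an improper one never does. By convexity, it suffices to show for every fixed $I$ that

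$$O_I:=\sum_{a\in I}A_a\bigotimes_R\prod_{l\in R}\gamma_{a_l}$$

has norm at most $\nu(A)$.

For each group $R$, add a tensor factor carrying auxiliary Majorana operators $\eta_l$, $l\in R$. For $l\in R$ and $a\in I_l$, let $\theta_{l,a}=\gamma_a^{R}\otimes\eta_l$, where $\gamma^R_a$ acts on the original factor $R$. For fixed $l$, these operators satisfy the Majorana relations. Operators of different legs commute: within one group both tensor factors anticommute, and different groups act on different factors. Moreover,

$$\sum_{a\in I}A_a\prod_l\theta_{l,a_l}=O_I\otimes U$$

for a fixed unitary $U$.

The operators "$\gamma_a$ on factor $l$" in the definition of $\widehat A$ satisfy the same relations, and their ordered monomials are linearly independent. Sending them to $\theta_{l,a}$, for $a\in I_l$, therefore defines a $*$-homomorphism, which cannot increase norms. Hence $\|O_I\|\le\nu(A\cdot1_I)$.

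Changing the sign of all $\gamma_a$ with $a\notin I_l$ on factor $l$ is a $*$-automorphism. Averaging it with the identity deletes the terms with $a_l\notin I_l$. Doing this for every leg gives $\nu(A\cdot1_I)\le\nu(A)$. ∎

The next lemma is the source of the fermionic gain.

**Lemma 5.3 (Squaring).** *If $|L|\ge2$ is even, every tensor $A$ with legs $L$ satisfies*

$$\nu(A)^2\le5^{|L|}\,n\max_{C\subseteq L,\ |C|\ge2}\nu(A*_CA).$$

*Proof.* Fix a leg $l$ and write $\widehat A=\sum_{a=1}^n\gamma_a\otimes X_a$, with $X_a$ real symmetric. Each $\gamma_a$ is unitary. So for every vector $\psi$,

$$\|\widehat A\psi\|_2^2\le n\sum_a\|(\mathrm{Id}\otimes X_a)\psi\|_2^2,$$

which gives $\nu(A)^2\le n\|\sum_aX_a^2\|$. Now

$$\sum_aX_a^2=\sum_{a}\ \sum_{b,b'\in[n]^{L\setminus\{l\}}}A_{a,b}A_{a,b'}\bigotimes_{j\ne l}\gamma_{b_j}\gamma_{b'_j}.$$

Group the terms by the set $C=\{l\}\cup\{j:b_j=b'_j\}$. Omitting identity factors, the part corresponding to $C$ is

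$$Y_C=\sum_{\substack{b,b'\in[n]^{L\setminus C}\\ b_j\ne b'_j\text{ for all }j}}(A*_CA)_{b,b'}\bigotimes_{j\notin C}\gamma_{b_j}\gamma_{b'_j}.$$

Exchanging $b$ and $b'$ preserves the coefficient and multiplies the operator by $(-1)^{|L\setminus C|}$. Since $|L|-1$ is odd, $Y_{\{l\}}=0$. For every other $C$, Lemma 5.2 with groups of size two gives $\|Y_C\|\le4^{|L\setminus C|}\nu(A*_CA)$. These coefficients sum to at most $5^{|L|}$. ∎

We next compare a cube network with the uniform networks built from its vertices.

**Lemma 5.4 (Reflection).** *For every $\mathcal C$ and every family $(B_v)$,*

$$\nu([B_v]_{\mathcal C})\le\prod_{v\in\{0,1\}^t}\|B_v\|_{\mathcal C}.$$

*Consequently, $\|\cdot\|_{\mathcal C}$ satisfies the triangle inequality.*

*Proof.* Fix a direction $i$, and let $s$ range over the assignments of indices to all contractions in that direction. Up to the order of tensor factors, the operator of the network is $\sum_sX_s\otimes Y_s$. Here the real matrices $X_s$ and $Y_s$ come from the faces $v_i=0$ and $v_i=1$.

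The operator $\sum_sX_s\otimes X_s$ belongs to the network in which the face $v_i=0$ is copied onto the opposite face. Likewise, $\sum_sY_s\otimes Y_s$ belongs to the network in which the face $v_i=1$ is copied. By Fact B.1, $\nu$ of the original network is at most the geometric mean of $\nu$ of these two.

Apply this for $i=1,\dots,t$ in turn. The result is the geometric mean of the $2^t$ numbers $\nu(B_v^{\mathcal C})$, as claimed.

For the triangle inequality, expand $(A+B)^{\mathcal C}$ by multilinearity and bound each term in this way. This gives $\nu((A+B)^{\mathcal C})\le(\|A\|_{\mathcal C}+\|B\|_{\mathcal C})^{2^t}$. ∎

Together, squaring and reflection remove a leg from every vertex at once.

**Lemma 5.5 (One round).** *Let $A$ have legs $[q]$. Let $\mathcal C=(C_1,\dots,C_t)$, $t\ge0$, consist of disjoint nonempty sets, and suppose $F=[q]\setminus\bigcup_iC_i$ is nonempty. Then some nonempty $D\subseteq F$ satisfies*

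$$\|A\|_{\mathcal C}\le\sqrt K\,n^{w(D)/4}\,\|A\|_{(\mathcal C,D)}.$$

*Proof.* We may assume $\|A\|_{\mathcal C}>0$. The tensor $G=A^{\mathcal C}$ has legs $F\times\{0,1\}^t$. Their number is even, since it is $q$ for $t=0$ and a multiple of $2^t$ otherwise. It is also at most $2^t(q-t)\le2^{q-1}$. By Lemma 5.3, there is a set $E$ of at least two legs such that

$$\|A\|_{\mathcal C}^{2\cdot2^t}=\nu(G)^2\le Kn\,\nu(G*_EG).\tag{3}$$

Let $D_v=\{l\in F:(l,v)\in E\}$. The tensor $G*_EG$ consists of two cubes, whose two copies of $A$ at position $v$ are joined along $D_v$. Treat these two copies as a single tensor $B_v=A*_{D_v}A$. Let $\mathcal C'=(C_1',\dots,C_t')$, where $C_i'$ contains both copies of each leg of $C_i$. Then

$$G*_EG=[B_v]_{\mathcal C'},\qquad B_v^{\mathcal C'}=A^{(\mathcal C,D_v)}.$$

Thus $\|B_v\|_{\mathcal C'}=\|A\|^2_{(\mathcal C,D_v)}$, and Lemma 5.4 turns (3) into

$$\prod_v\|A\|_{\mathcal C}^2\le Kn\prod_v\|A\|_{(\mathcal C,D_v)}^2.$$

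The factors with $D_v=\emptyset$ are equal on both sides and cancel. Since $|E|\ge2$, we have $\sum_vw(D_v)\ge2$, and at least one factor remains. Therefore

$$\prod_{v:\,D_v\ne\emptyset}\|A\|_{\mathcal C}^2\le\prod_{v:\,D_v\ne\emptyset}\Big(K\,n^{w(D_v)/2}\,\|A\|^2_{(\mathcal C,D_v)}\Big).$$

The inequality must hold for at least one individual factor. Take $D$ to be the corresponding $D_v$. ∎

The theorem follows by iteration.

*Proof of Theorem 5.1.* Start from the empty sequence, for which $\|A\|_{\mathcal C}=\nu(A)$. Apply Lemma 5.5 until the sets cover $[q]$. This takes at most $q$ rounds, and multiplying the inequalities proves the claim. ∎

## 6 SYK certification

Our algorithm evaluates the right side of Theorem 5.1.

> **Algorithm 1: Cube certificate**
>
> **Input:** coefficients $J$.
>
> 1. For each ordered partition $\mathcal C=(C_1,\dots,C_t)$ of $[q]$, compute the number $J^{\mathcal C}$ by applying (2) repeatedly.
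> 2. **Return** $\operatorname{cert}(J):=q^qK^{q/2}\max_{\mathcal C}\,n^{w(\mathcal C)/4}\,(J^{\mathcal C})^{1/2^t}$.

For a partition $\mathcal C$, let $c(\mathcal C)=\max_i|C_i|$. A largest block contributes at most $2$ to $w(\mathcal C)$, and every other block contributes at most its size. Hence

$$w(\mathcal C)+c(\mathcal C)\le q+2.\tag{4}$$

It remains to evaluate the networks on random input, which is a standard count of pairings.

**Lemma 6.1.** *For standard Gaussian $\mathbf J$ and every partition $\mathcal C$ of $[q]$,*

$$\mathbb E\|\mathbf J\|_{\mathcal C}=O\big(n^{(q+c(\mathcal C))/4}\big).$$

*Proof.* Let $V=2^t$. The number $\mathbf J^{\mathcal C}$ is a sum, over index assignments, of products of $V$ entries of $\mathbf J$. Each product has expectation $O(1)$. The expectation is zero unless some perfect matching $\pi$ of the cube's vertices pairs only vertices with identical index tuples. There are $O(1)$ matchings, so it suffices to count the assignments compatible with a fixed $\pi$.

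Let $P_i$ be the perfect matching formed by the cube edges in direction $i$, and let $d_i=|\pi\cap P_i|$. The $P_i$ are disjoint, so $\sum_id_i\le V/2$.

For $l\in C_i$, the index on leg $l$ is constant on each component of $\pi\cup P_i$. Exactly $d_i$ components have two vertices, and the others have at least four. There are thus at most $V/4+d_i/2$ components. The number of compatible assignments is at most $n$ raised to the power

$$\sum_i|C_i|\Big(\frac V4+\frac{d_i}2\Big)\le\frac{(q+c(\mathcal C))V}4.$$

This bounds $\mathbb E\|\mathbf J\|_{\mathcal C}^V=\mathbb E\,\mathbf J^{\mathcal C}$, and Jensen's inequality finishes the proof. ∎

We can now prove the main theorem.

*Proof of Theorem 2.1.* Lemma 5.2 with a single group gives $\|H_J\|\le q^q\nu(J)$. Item 1 then follows from Theorem 5.1.

The function $\operatorname{cert}$ is absolutely homogeneous and, by Lemma 5.4, satisfies the triangle inequality. The normalized trace of $H_J^2$ is $\|J\|_2^2$, so $\|J\|_2\le\|H_J\|$. Also, $\|A*_CA\|_2\le\|A\|_2^2$ for every tensor $A$, so (2) gives $\|J\|_{\mathcal C}\le\|J\|_2$ for every partition. Therefore $\operatorname{cert}$ is a norm with

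$$\|J\|_2\le\operatorname{cert}(J)\le O(n^{q/4})\,\|J\|_2.\tag{5}$$

There are $O(1)$ partitions, so Lemma 6.1 and (4) give $\mathbb E\operatorname{cert}(\mathbf J)=O(n^{(q+1)/2})$. By (5) and Fact B.3, the certificate exceeds its mean by $n^{(q+1)/2}$ with probability at most $\exp(-\Omega(n^{q+1}/n^{q/2}))$. This proves item 2.

Every intermediate tensor in Algorithm 1 has at most $2^{q-1}$ legs. Each use of (2) therefore takes $O(n^{2^q})$ operations. ∎

*Proof of Corollary 2.2.* The set $\mathcal S$ is the dual unit ball of $\operatorname{cert}$. It contains $\mathcal K$ because $\langle J,\mu(\rho)\rangle=\operatorname{Tr}\rho H_J\le\operatorname{cert}(J)$. Moreover,

$$\mathcal G(\mathcal S)\le\mathbb E\operatorname{cert}(\mathbf J)=O(n^{(q+1)/2}).$$

On the other hand, $\mathcal G(\mathcal K)=\mathbb E\,\lambda_{\max}(H_{\mathbf J})=\Omega(n^{(q+1)/2})$. This follows from the lower bound quoted after Theorem 2.1, since $H_J$ is traceless and so $\lambda_{\max}(H_J)\ge0$. Efficient projection follows from (5) and Fact B.4. ∎

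## A Fermionic marginals from classical shadows

Here we prove Theorem 2.3. For a perfect matching $M$ of $[n]$, the observables $i\gamma_a\gamma_b$ with $\{a<b\}\in M$ commute. Measuring them gives an outcome $\pm1$ for $\Gamma_S$ whenever $S$ is a union of pairs of $M$. For uniformly random $M$, a given $S$ has this property with probability

$$p=\binom{n/2}{q/2}\Big/\binom nq=\Theta(n^{-q/2}).$$

The measurements below are those of [ZRM21].

> **Algorithm 2: Measure and project**
>
> **Input:** $m$ copies of $\rho$.
>
> 1. Measure copy $j$ according to an independent uniform perfect matching $\mathbf M_j$.
> 2. Let $\mathbf Z_j[S]$ be the outcome for $\Gamma_S$ if $S$ is a union of pairs of $\mathbf M_j$, and $0$ otherwise.
> 3. **Return** $\Pi_{\mathcal S}(\mathbf Y)$, where $\mathbf Y=\frac1{pm}\sum_j\mathbf Z_j$.

We have $\mathbb E\mathbf Y=\mu(\rho)$, but the coordinates of the noise are dependent. The following replacement for Lemma 6.1 uses only the randomness of the matchings. Its counting method is the usual one for words in random permutations [Nic94].

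**Lemma A.1.** *Let $m\ge n^{q/2}$, and let $\boldsymbol\sigma_j$ be independent uniform signs, independent of the measurements. For every partition $\mathcal C$ of $[q]$,*

$$\mathbb E\Big\|\sum_j\boldsymbol\sigma_j\mathbf Z_j\Big\|_{\mathcal C}=O\big(\sqrt m\,n^{c(\mathcal C)/4}\big).$$

*Proof.* Write $V=2^t$ and $c=c(\mathcal C)$. Expanding the network and averaging over the signs gives

$$\mathbb E\Big\|\sum_j\boldsymbol\sigma_j\mathbf Z_j\Big\|_{\mathcal C}^V=\sum_f\mathbb E\,[\mathbf Z_{f(v)}]_{\mathcal C},$$

where $f:\{0,1\}^t\to[m]$ ranges over the maps whose fibers all have even size.

Fix $f$. The network has one summation variable for each leg $l\in C_i$ and each cube edge in direction $i$. Call a variable *internal* if $f$ agrees on the two ends of its edge. Let $N$ be the number of internal variables. We claim that the term of $f$ is $O(n^{N/2})$.

For every index tuple $a$,

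$$|\mathbf Z_j[a]|\le\sum_\tau\prod_{\{l,l'\}\in\tau}1\big[\{a_l,a_{l'}\}\in\mathbf M_j\big],$$

where $\tau$ ranges over the perfect matchings of $[q]$. Fix such a matching $\tau_v$ at every vertex; there are $O(1)$ choices. Whenever $\tau_v$ pairs two variables, join them by a link of color $f(v)$. Each variable lies on two links, so the links form disjoint cycles. We must bound the expected number of assignments in which every link of color $j$ is a pair of $\mathbf M_j$.

Group the assignments by which variables are equal; there are $O(1)$ such patterns. For a fixed pattern, identify equal variables and merge parallel links of the same color. A pattern with a loop contributes nothing.

Otherwise, suppose the resulting multigraph has $x$ nodes and $y$ edges. There are at most $n^x$ assignments. Each is valid with probability $O(n^{-y})$, because the $\mathbf M_j$ are independent and any $h=O(1)$ distinct pairs lie in a uniform matching with probability $O(n^{-h})$. The difference $x-y$ is at most the number of components that are trees.

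Each tree component contains the image of a cycle of links. This image is a closed walk that covers a subtree with at least two leaves. At a leaf, the walk arrives and departs along the same edge. The variable there has two links of the same color, so it is internal. There are thus at most $N/2$ tree components, which proves the claim.

To bound $N$, consider a nonempty fiber of $f$, of even size $s$. It contains at most $s/2-1$ cube edges in direction $i$, unless it is invariant under flipping coordinate $i$, in which case it contains $s/2$. It is invariant in at most $\log_2s\le s/2$ directions. So it contains at most $q(s/2-1)+cs/2$ internal variables. If $f$ has $b$ nonempty fibers, summing gives

$$N\le q(V/2-b)+cV/2.$$

There are $O(m^b)$ such maps, and $b\le V/2$. Since $m\ge n^{q/2}$, their total contribution is

$$O\big(m^b\,(n^{q/2})^{V/2-b}\,n^{cV/4}\big)=O\big(m^{V/2}n^{cV/4}\big).$$

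Sum over $b$ and apply Jensen's inequality. ∎

*Proof of Theorem 2.3.* Apply (1) with $\mathbf W=\mathbf Y-\mu(\rho)$, and then symmetrize using Fact B.3:

$$\mathbb E\|\Pi_{\mathcal S}(\mathbf Y)-\mu(\rho)\|_2^2\le\frac2{pm}\,\mathbb E\operatorname{cert}\Big(\sum_j\boldsymbol\sigma_j\mathbf Z_j\Big).$$

By Lemma A.1 and (4), the last expectation is $O(\sqrt m\,n^{(q+2)/4})$. Substituting $p=\Theta(n^{-q/2})$ gives the error bound. The running time follows from Corollary 2.2. ∎

## B Background

**Fact B.1 (Haagerup's inequality [Haa85, Pis96]).** *For finite families of real square matrices $(X_s)$ and $(Y_s)$, possibly of two different sizes,*

$$\Big\|\sum_sX_s\otimes Y_s\Big\|\le\Big\|\sum_sX_s\otimes X_s\Big\|^{1/2}\,\Big\|\sum_sY_s\otimes Y_s\Big\|^{1/2}.$$

*Proof.* The left side is the maximum of $\sum_s\operatorname{Tr}(X_sUY_s^{\mathsf T}V^{\mathsf T})$ over real matrices $U,V$ of unit Frobenius norm. Using singular value decompositions, write $U=U_1U_2$ and $V=V_1V_2$, where all four factors have unit Schatten $4$-norm. The sum equals

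$$\sum_s\langle V_1^{\mathsf T}X_sU_1,\ V_2Y_sU_2^{\mathsf T}\rangle.$$

Since $U_1U_1^{\mathsf T}$ and $V_1V_1^{\mathsf T}$ have unit Frobenius norm,

$$\sum_s\|V_1^{\mathsf T}X_sU_1\|_F^2=\sum_s\operatorname{Tr}\big(X_s\,U_1U_1^{\mathsf T}\,X_s^{\mathsf T}\,V_1V_1^{\mathsf T}\big)\le\Big\|\sum_sX_s\otimes X_s\Big\|.$$

The analogous bound holds for the $Y_s$, and Cauchy–Schwarz concludes the proof. ∎

**Fact B.2 (Projections).** *If $\mathcal S$ is compact and convex, $\mu\in\mathcal S$ and $\hat\mu=\Pi_{\mathcal S}(\mu+W)$, then $\|\hat\mu-\mu\|_2^2\le\langle W,\hat\mu-\mu\rangle$.*

This is the optimality condition $\langle\mu+W-\hat\mu,\mu-\hat\mu\rangle\le0$, rearranged.

**Fact B.3 (Concentration and symmetrization [LT91]).** *If $F$ is $\Lambda$-Lipschitz and $\mathbf J$ is standard Gaussian, then for $u\ge0$,*

$$\Pr[F(\mathbf J)\ge\mathbb EF(\mathbf J)+u]\le e^{-u^2/2\Lambda^2}.$$

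*For any norm, independent integrable random vectors $\mathbf Z_j$ and uniform signs $\boldsymbol\sigma_j$ independent of them and of each other,*

$$\mathbb E\Big\|\sum_j(\mathbf Z_j-\mathbb E\mathbf Z_j)\Big\|\le2\,\mathbb E\Big\|\sum_j\boldsymbol\sigma_j\mathbf Z_j\Big\|.$$

**Fact B.4 (Ellipsoid method [GLS88]).** *Suppose a norm on $\mathbb R^d$ can be evaluated to any precision in polynomial time and is within a factor $d^{O(1)}$ of the Euclidean norm. Then the projection onto its dual unit ball can be computed to distance $\zeta$ in time polynomial in $d$, the input length and $\log(1/\zeta)$.*

All projections above are computed in this sense, with exponentially small $\zeta$, which does not affect the stated bounds.
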